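# Pathwise Exploration in Linear Bandits with Rich Action Sets: Sharp Tails for the Minimum Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the minimum eigenvalue of the *realized* design matrix $V_n$ of any low-regret linear bandit algorithm on a curved action set. Banerjee et al. (2023) showed that $O(\sqrt n)$ regret forces $\lambda_{\min}(\mathbb E V_n)=\Omega(\sqrt n)$ on locally ellipsoidal sets, and they took the high-probability version as an assumption. We prove that version at every confidence level, on any set that lies between two balls tangent at an optimal arm with nonzero reward. If the expected regret is at most $C\sqrt t$ at all times $t$, then $\lambda_{\min}(V_n)\le\varepsilon\sqrt n$ has probability $O(C/\sqrt{\log\log(1/\varepsilon)})$. This tail is optimal in every dimension $d\ge4$, while for $d\le 3$ it is polynomial in $\varepsilon$. For $d\geq 4$ we also find the regret rate at which exploration stops being forced. Expected regret $o(\sqrt{n\log\log n})$ gives $\lambda_{\min}(V_n)\ge n^{1/2-o(1)}$ in probability, but an algorithm with regret $O(\sqrt{n\log\log n})$ can play only three arms forever, with probability close to one. Finally, we convert any high-probability regret bound $R$ into a high-probability eigenvalue bound of order $n/R$, and apply it to model selection and clustering.

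## 1 INTRODUCTION

A linear bandit algorithm chooses its actions to earn reward, but the data it collects are often used afterwards to estimate the unknown parameter. The accuracy of the estimate is governed by the smallest eigenvalue of the design matrix $V_n=\sum_{t\le n}A_tA_t^\top$. We ask whether low regret by itself makes this eigenvalue large.

Banerjee et al. (2023) gave an answer for the expected design matrix. If the action set coincides with an ellipsoid near the optimal arm, then $O(\sqrt n)$ regret implies $\lambda_{\min}(\mathbb EV_n)=\Omega(\sqrt n)$. An experimenter, however, sees only one run. An algorithm that neglects a different direction in each run can have a well-conditioned $\mathbb EV_n$ although $V_n$ is always singular. For this reason their applications rest on an assumed high-probability bound. They derive it only under an additional stability condition, and they leave the general case open.

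We settle this question. Regret $O(\sqrt n)$ does force $\lambda_{\min}(V_n)\ge\gamma\sqrt n$ with probability $1-\delta$, for every $\delta$ and with no stability condition. In dimension $d\ge4$, the best constant $\gamma$ valid for all such algorithms is doubly exponentially small in $1/\delta^2$. A further factor $\sqrt{\log\log n}$ in the expected regret destroys the conclusion. Algorithms whose regret bounds hold with high probability do much better, and we obtain the order $n/R$ for them.

**Related work.** Lattimore and Szepesvári (2017) proved asymptotic logarithmic growth of $\lambda_{\min}(\mathbb EV_n)$ for finite action sets. After Banerjee et al. (2023), the closest result for arbitrary algorithms is due to Güçlü and Bose (2024). On smooth strongly convex sets, they show that Bayesian regret $O(n^\alpha)$ forces a prior average of $\lambda_{\min}(\mathbb EV_n)$ to be asymptotically $\Omega(n^{1-\alpha})$.

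Bounds on the realized matrix are known for particular algorithms. These include the scheme of Lumbreras and Tomamichel (2024), tangential randomization (Güçlü and Bose, 2024), and LinUCB (Fan et al., 2025; Ben Yahmed et al., 2026). Güçlü et al. (2026) argue in the converse direction, from eigenvalue growth to regret. Ma et al. (2026) bound the regret needed for short confidence intervals. To our knowledge, no earlier result derives a high-probability eigenvalue bound from a regret guarantee alone.

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, and $\mathcal B(x,r)$ for a closed ball. Our $O(\cdot)$ and $\Omega(\cdot)$ hide no logarithms.

**Problem setting.** Let $d\ge2$ and let $\mathcal X\subset\mathbb R^d$ be compact. In round $t$, a possibly randomized algorithm picks $A_t\in\mathcal X$ and observes $Y_t=\langle A_t,\theta'\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. The law of the history is $\mathbb P_{\theta'}$. The gap of an arm and the regret are
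$$\Delta_{\theta'}(x)=\max_{x'\in\mathcal X}\langle x'-x,\theta'\rangle,\qquad R_n(\theta')=\sum_{t\le n}\Delta_{\theta'}(A_t).$$
We study $V_n$ under a fixed parameter $\theta$. Regret bounds are assumed on a ball $\Theta=\mathcal B(\theta,r_0)$, where $r_0>0$ may be arbitrarily small. The letter $K$ denotes constants, at least $1$, that depend only on $(\mathcal X,\theta,r_0)$ and may change from line to line.

## 2 MAIN RESULT

Our curvature condition concerns a single point and involves no derivatives.

**Definition 1 (Pinched action set).** The set $\mathcal X$ is *pinched at* $\theta$ if it has an optimal arm $x^*$ with $\langle x^*,\theta\rangle\ne0$ and there are radii $0<\rho_-\le\rho_+$ such that, with $\nu=\theta/\|\theta\|$,
$$\mathcal B(x^*-\rho_-\nu,\rho_-)\subset\operatorname{conv}\mathcal X\subset\mathcal B(x^*-\rho_+\nu,\rho_+).$$

**Examples of pinched action sets.** Let $\mathcal X=\{f=c\}$ be compact, with a unique optimal arm $x^*$ of nonzero reward. Suppose $f$ is $C^2$, $\nabla f(x^*)\ne0$ and $\nabla^2f(x^*)\succ0$. Then $\mathcal X$ is pinched (Lemma 6), and so is every compact set with the same convex hull. Subject to these nondegeneracy conditions, the definition covers the Locally Constant Hessian surfaces, the Locally Convex surfaces and the solid action sets of Banerjee et al. (2023). The optimal reward is automatically nonzero when $\theta\neq0$ and the origin is interior to $\operatorname{conv}\mathcal X$.

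**Theorem 1.** *Let $\mathcal X$ be pinched at $\theta$, and let $H\ge1$ and $\delta>0$. Suppose an algorithm satisfies*
$$\mathbb P_{\theta'}\big(R_t(\theta')>H\sqrt t\big)\le\delta\qquad\text{for each }t\le n\text{ and }\theta'\in\Theta.\tag{1}$$
*Then, for every $\varepsilon\in[n^{-1/2},1]$,*
$$\mathbb P_\theta\big(\lambda_{\min}(V_n)\le\varepsilon\sqrt n\big)\le K\Big(\delta+\varepsilon^{\exp(-13H^2)}\Big).$$

A bound on expected regret gives (1) for all $H$ at once, which leads to the following.

**Corollary 1.** *Let $\mathcal X$ be pinched at $\theta$, and let $C\ge1$. Suppose $\mathbb E_{\theta'}R_t(\theta')\le C\sqrt t$ for all $t\le n$ and $\theta'\in\Theta$. Then, for $n^{-1/2}\le\varepsilon\le e^{-e}$,*
$$\mathbb P_\theta\big(\lambda_{\min}(V_n)\le\varepsilon\sqrt n\big)\le\frac{KC}{\sqrt{\log\log(1/\varepsilon)}}.\tag{2}$$
*If $d\le3$, this probability is also at most $KC\varepsilon^{1/7}$.*

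In particular, suppose the regret bound holds at all times. Given $\delta\in(0,1)$, put $\gamma=\exp(-\exp(K^2C^2/\delta^2))$. Then, for each $n\ge\gamma^{-2}$,
$$\lambda_{\min}(V_n)>\gamma\sqrt n\quad\text{with probability at least }1-\delta .$$
The order $\sqrt n$ is exact, because $\lambda_{\min}(V_n)\le KR_n(\theta)$ on every trajectory (see (5)). The next result shows that the tail in (2) is exact as well.

**Theorem 2.** *Let $d\ge4$, $\mathcal X=\mathcal S^{d-1}$ and $\theta=e_1$. There is $K=K(d)$ for which the following hold.*

*(a) For each $C\ge K$, some algorithm has $\mathbb E_{\theta'}R_n(\theta')\le C\sqrt n$ for all $n$ and all $\|\theta'\|\le2$, and satisfies, for every $\varepsilon\in(0,e^{-e}]$,*
$$\limsup_{n\to\infty}\mathbb P_\theta\big(\lambda_{\min}(V_n)\le\varepsilon\sqrt n\big)\ge\frac1K\min\Big\{1,\frac{C}{\sqrt{\log\log(1/\varepsilon)}}\Big\}.$$

*(b) For each $\delta\in(0,1)$, some algorithm has $\mathbb E_{\theta'}R_n(\theta')\le K\sqrt{n\log(2\log(en)/\delta)}$ for all $n$ and all $\|\theta'\|\le2$, and satisfies*
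$$\mathbb P_\theta\big(\text{at most three distinct arms are ever played}\big)\ge1-\delta .$$
*On this event $V_n$ is singular for every $n$.*

**Remark 1 (The threshold).** Suppose $\sup_{\theta'\in\Theta}\mathbb E_{\theta'}R_n(\theta')=o(\sqrt{n\log\log n})$. Apply (2) with $C=o(\sqrt{\log\log n})$ and $\varepsilon=e^{-\sqrt{\log n}}$. It gives $\lambda_{\min}(V_n)>\sqrt n\,e^{-\sqrt{\log n}}$ with probability tending to one. By Theorem 2(b), $o(\cdot)$ cannot be replaced by $O(\cdot)$ when $d\ge4$.

**Comparison with the result of Banerjee et al. (2023).** Their proof uses the regret hypothesis of Corollary 1, on a ball of parameters containing $\theta$. Since $\lambda_{\min}(\mathbb EV_n)\ge\mathbb E\lambda_{\min}(V_n)$, our conclusion implies theirs. On Locally Convex surfaces they obtain $\Omega(n^s)$ for some $s\in(0,1/2]$, and we get $s=1/2$. Their high-probability bound requires stability, and its failure probability is bounded below by a constant. Corollary 1 has neither restriction.

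**Dependence on dimension.** We treat $d$ as fixed. The exponent in Theorem 1 involves neither $d$ nor the curvature, but our constant $K$ grows exponentially with $d$. Analyses of particular algorithms give better constants for those algorithms.

### 2.1 Key Technique: Overview

This subsection is a sketch. Appendices A and B contain the proofs.

Like Banerjee et al. (2023), we move the parameter along a poorly explored direction. That direction now depends on the history, so there is no single alternative parameter with which to change measure. We therefore average over a small ball of parameters, as in the Bayesian lower bounds of Rusmevichientong and Tsitsiklis (2010), and translate the ball separately for each history. The likelihood changes little along the neglected direction, and Lebesgue measure does not change at all. It follows that poor exploration at time $t$ is rare *on average* over parameters within distance about $t^{-1/4}$ of $\theta$.

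To return to $\theta$ itself, we compare two times $s$ and $t\approx4H^4s$. At time $s$ the parameters in the ball are hard to tell from $\theta$. So if a direction is often neglected under $\theta$, the same is true under them. By time $t$, most of these runs must have explored it. The information separating these parameters from $\theta$ is still only $O(H^2)$. Hence a fraction $e^{-O(H^2)}$ of the poorly explored runs also recover under $\theta$. We repeat this over a geometric sequence of times. The use of geometric scales to produce an iterated logarithm goes back to the lower bound of Farrell (1964) for sequential tests.

The algorithms of Theorem 2 guess that the parameter is $e_1$ and check the guess on two random arms. A parameter at distance $r$ from $e_1$ passes two checks of accuracy $\rho$ with probability $O(\rho^2/r^2)$. Playing $e_1$ then costs $O(r^2)$ per round, so the expected cost is $O(\rho^2)$ whatever $r$ is. The construction borrows from Hodges' superefficient estimator (see Le Cam, 1953) and from tests of power one (Robbins and Siegmund, 1974).

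## 3 MORE GENERAL REGRET BOUNDS

Standard regret bounds carry logarithmic factors, which places them above the threshold of Remark 1. They also hold with very high probability, and this is enough. The next result needs a regret bound at one horizon only.

**Theorem 3.** *Let $\mathcal X$ be pinched at $\theta$. There is $K$ such that the following holds whenever $\sqrt n\le R\le n/K$. If $\mathbb P_{\theta'}(R_n(\theta')>R)\le\delta$ for all $\theta'\in\Theta$, then*
$$\mathbb P_\theta\Big(\lambda_{\min}(V_n)\le\frac n{KR}\Big)\le K\Big(\frac R{\sqrt n}\Big)^{d-1}\delta .\tag{3}$$
*Moreover, $\mathbb P_\theta\big(\|u\|_{V_n}^2\le n/(KR)\big)\le3\delta$ for each fixed unit vector $u$.*

The proof is in Appendix C.

**Remark 2.** If the expected regret on $\Theta$ is at most $R/6$, the last assertion with $\delta=1/6$ gives $\lambda_{\min}(\mathbb E_\theta V_n)\ge n/(2KR)$. For Gaussian noise, this is the trade-off of Güçlü and Bose (2024) at a fixed parameter and a finite horizon.

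**Remark 3.** For $d\ge4$, the factor multiplying $\delta$ in (3) cannot be a constant. To see this, take the algorithm of Theorem 2(b) and $R=\sqrt n\log n$. We do not claim that the exponent $d-1$, or the exponent $1/7$ in Corollary 1, is optimal.

## 4 APPLICATIONS

Let $\hat\theta_n=(V_n+I)^{-1}\sum_{t\le n}A_tY_t$ and $B=\max_{x\in\mathcal X}\|x\|$, and suppose $\|\theta\|\le b$. Theorem 2 of Abbasi-Yadkori et al. (2011) states that, for any algorithm, with probability at least $1-\delta$,
$$\|\hat\theta_n-\theta\|_{V_n+I}\le\beta:=b+\sqrt{d\log\big((1+nB^2)/\delta\big)}.$$
A union bound with (3) gives the following.

**Corollary 2.** *Under the hypotheses of Theorem 3, with probability at least $1-K(R/\sqrt n)^{d-1}\delta$, the ellipsoid $\{\theta':\|\theta'-\hat\theta_n\|_{V_n+I}\le\beta\}$ contains $\theta$ and lies in $\mathcal B(\hat\theta_n,w_n)$, where $w_n=\beta\sqrt{KR/n}$.*

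For example, let the mean rewards lie in $[-1,1]$ and run OFUL with $\delta=n^{-2}$ and a norm bound valid on $\Theta$. Then $R=O(\sqrt n\log n)$ by Theorem 3 of Abbasi-Yadkori et al. (2011). For large $n$, with probability at least $1-1/n$, we get $\lambda_{\min}(V_n)=\Omega(\sqrt n/\log n)$ and $w_n=O(n^{-1/4}\log n)$. The same conclusion holds for every other algorithm with this regret guarantee.

Corollary 2 supplies the estimation step in both applications of Banerjee et al. (2023), up to logarithmic factors.

**Model selection.** On the event of Corollary 2, the largest norm in the ellipsoid lies between $\|\theta\|$ and $\|\theta\|+2w_n$. This is the norm estimate computed at the end of an epoch.

**Clustering.** Suppose several agents each satisfy the hypotheses, and any two of their parameters are equal or at least $\Delta$ apart. If $w_n<\Delta/4$ for every agent, then linking estimates within distance $\Delta/2$ recovers the clusters. The failure probability is at most the sum of the agents' failure probabilities.

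## 5 CONCLUSION

On a pinched action set, $O(\sqrt n)$ regret forces the realized design matrix to grow at rate $\sqrt n$ in every direction. For $d\ge4$ we determined the worst-case lower tail up to a constant, and we identified $\sqrt{n\log\log n}$ as the expected regret at which the implication fails. Open questions include the optimal dependence on $d$, the exact tail for $d\le3$, and non-Gaussian noise.

## A PINCHED ACTION SETS (PROOFS OF THEOREM 1 AND COROLLARY 1)

Section A.1 turns Definition 1 into inequalities for gaps. Section A.2 proves a bound averaged over parameters, and Section A.3 transfers it to $\theta$. Section A.4 finishes the proofs.

### A.1 Gaps Near the Optimal Arm

**Lemma 1.** *There is $\kappa\in(0,\min\{1,r_0\}]$ such that the following hold for all $x\in\mathcal X$ and $v,y\in\mathbb R^d$, with $z=\|x-x^*\|$.*

*(a) $\Delta_\theta(x)\ge\kappa z^2$.*

*(b) $z^2\le2\Delta_{\theta+v}(x)/\kappa+\|v\|^2/\kappa^2$.*

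*(c) If $\|y\|\le\kappa$, $|\langle y,x^*\rangle|\le\kappa\|y\|$ and $\|v\|\le\kappa^2\|y\|/4$, then $\Delta_{\theta+v}(x)+\Delta_{\theta+y}(x)\ge\kappa^3\|y\|^2/8$.*

*Proof.* The outer ball gives $z^2\le2\rho_+\langle x^*-x,\nu\rangle$, which is (a) for small $\kappa$. Consequently,
$$\Delta_{\theta+v}(x)=\Delta_{\theta+v}(x^*)+\Delta_\theta(x)-\langle v,x-x^*\rangle\ge\Delta_{\theta+v}(x^*)+\kappa z^2-\|v\|z.\tag{4}$$
Since $\|v\|z\le\kappa z^2/2+\|v\|^2/(2\kappa)$, part (b) follows.

For (c), write $y=y_\perp+\alpha\nu$ with $y_\perp\perp\nu$, and put $c_0=|\langle\nu,x^*\rangle|>0$. Then $c_0|\alpha|\le\kappa\|y\|+\|x^*\|\|y_\perp\|$. If $\kappa\le c_0/2$, this yields $\|y\|\le2(1+\|x^*\|/c_0)\|y_\perp\|$. For small enough $\kappa$, the inner ball now gives
$$\Delta_{\theta+y}(x^*)\ge\rho_-\big(\|\theta+y\|-\langle\nu,\theta+y\rangle\big)\ge\frac{\rho_-\|y_\perp\|^2}{2(\|\theta\|+1)}\ge\kappa\|y\|^2 .$$
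If $z\le\kappa\|y\|/2$, then (4) applied to $y$ gives $\Delta_{\theta+y}(x)\ge\kappa\|y\|^2/2$. Otherwise $\|v\|\le\kappa z/2$, and (4) gives $\Delta_{\theta+v}(x)\ge\kappa z^2/2\ge\kappa^3\|y\|^2/8$. ∎

Let $T=(x^*)^\perp$ and
$$\Lambda_t=\min\{\|u\|_{V_t}^2:u\in T,\ \|u\|=1\}.$$
This quantity is nondecreasing in $t$. For $v\in T$ we have $\langle v,A_i\rangle=\langle v,A_i-x^*\rangle$, so
$$\|v\|_{V_t}^2\le\|v\|^2\sum_{i\le t}\|A_i-x^*\|^2\le\|v\|^2R_t(\theta)/\kappa.\tag{5}$$
The next lemma lets us work with $\Lambda_t$ in place of the minimum eigenvalue.

**Lemma 2.** *There is a constant $K_1\ge1$ such that $\Lambda_t\le K_1\big(\lambda_{\min}(V_n)+tR_n(\theta)/n\big)$ for all $t\le n$, on every trajectory.*

*Proof.* Let $u$ be a unit eigenvector for $\lambda=\lambda_{\min}(V_n)$, and let $\alpha=\langle u,x^*\rangle$. Square the identity $\alpha=\langle u,A_i\rangle-\langle u,A_i-x^*\rangle$ and sum over $i$ to get
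$$n\langle u,x^*\rangle^2\le2\|u\|_{V_n}^2+2R_n(\theta)/\kappa.\tag{6}$$
This inequality holds for every unit vector $u$.

Put $w=u-\alpha x^*/\|x^*\|^2\in T$. If $\alpha^2\le\|x^*\|^2/2$, then $\|w\|^2\ge1/2$ and
$$\Lambda_t\le2\|w\|_{V_t}^2\le4\lambda+4tB^2\alpha^2/\|x^*\|^2.$$
Otherwise the same final bound follows from $\Lambda_t\le tB^2$. Substituting (6) completes the proof. ∎

### A.2 Averaging over Nearby Parameters

Let $\mathcal F_t$ be generated by the first $t$ actions and rewards. On $\mathcal F_t$, the density of $\mathbb P_{\theta+v}$ with respect to $\mathbb P_\theta$ is the martingale
$$L_t(v)=\exp\Big(\sum_{i\le t}\langle v,A_i\rangle\big(Y_i-\langle A_i,\theta\rangle\big)-\tfrac12\|v\|_{V_t}^2\Big).$$
It satisfies
$$L_t(v+y)L_t(v-y)=L_t(v)^2\exp\big(-\|y\|_{V_t}^2\big).\tag{7}$$
Taking $v=0$ and using the AM–GM inequality,
$$\tfrac12\big(L_t(y)+L_t(-y)\big)\ge e^{-1/2}\ge\tfrac12\qquad\text{whenever }\|y\|_{V_t}\le1.\tag{8}$$

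**Lemma 3 (Translation).** *Let $S\subset\mathbb R^d$ be a $k$-dimensional subspace with a norm $N$. Let $\mathbb B$ be its unit ball and $Q$ the uniform law on $\mathbb B$. Fix $\ell\ge1$ and $h>0$, and put $G_v=\{R_t(\theta+v)>h\}$. Assume $\mathbb P_{\theta+v}(G_v)\le\delta$ for all $v\in3\ell\mathbb B$.*

*Let $E\in\mathcal F_t$. Suppose that for each history in $E$ there is $y\in S$ with $N(y)=\ell$ and $\|y\|_{V_t}\le1$, such that the history lies in $G_v\cup G_{v+\sigma y}$ for all $v\in\mathbb B$ and $1\le|\sigma|\le2$. Then*
$$\int\mathbb P_{\theta+v}(E)\,Q(dv)\le3^{k+2}\ell^{k-1}\delta .$$

*Proof.* Put $F(v)=L_t(v)\mathbf 1_{G_v}$. Fix a history in $E$ and its vector $y$. For $v\in\mathbb B$ and $\sigma\in[1,2]$, we claim that
$$L_t(v)\le F(v)+\tfrac{e^2}{2}\big(F(v+\sigma y)+F(v-\sigma y)\big).$$
This is clear if $G_v$ occurs. Otherwise both events $G_{v\pm\sigma y}$ occur, and the claim follows from (7) and AM–GM.

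Integrate over $v\in\mathbb B$ and $\sigma\in[1,2]$. All points $v\pm\sigma y$ lie in $3\ell\mathbb B$. For fixed $w$, the set $\{\sigma\in\mathbb R:w-\sigma y\in\mathbb B\}$ has length at most $2/\ell$. Hence
$$\mathbf 1_E\int_{\mathbb B}L_t(v)\,dv\le\int_{\mathbb B}F(v)\,dv+\frac{e^2}\ell\int_{3\ell\mathbb B}F(w)\,dw .$$
This inequality holds on every history and no longer involves $y$. Take $\mathbb E_\theta$, use $\mathbb E_\theta F(w)=\mathbb P_{\theta+w}(G_w)\le\delta$, and divide by the volume of $\mathbb B$. The resulting bound is $(1+e^23^k\ell^{k-1})\delta\le3^{k+2}\ell^{k-1}\delta$. ∎

Let $Q_r$ be the uniform law on the Euclidean ball of radius $r$ in $T$.

**Lemma 4.** *If $0<3\tau\le\kappa$, $\lambda\tau^2\le1$ and $0<r\le\kappa^2\tau/8$, then*
$$\int\mathbb P_{\theta+v}(\Lambda_t\le\lambda)\,Q_r(dv)\le3^{d+1}\Big(\frac\tau r\Big)^{d-2}\sup_{\theta'\in\Theta}\mathbb P_{\theta'}\Big(R_t(\theta')>\frac{\kappa^3t\tau^2}{128}\Big).$$

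*Proof.* Apply Lemma 3 with $S=T$, $N=\|\cdot\|/r$, $\ell=\tau/r$ and $h=\kappa^3t\tau^2/128$. Take $y=\tau u$, where $u$ attains $\Lambda_t$.

For $v\in\mathbb B$ and $1\le|\sigma|\le2$, the vector $w=v+\sigma y$ lies in $T$. It satisfies $\tau/2\le\|w\|\le3\tau\le\kappa$ and $\|v\|\le\kappa^2\|w\|/4$. Lemma 1(c) gives
$$R_t(\theta+v)+R_t(\theta+w)\ge\kappa^3t\tau^2/32=4h,$$
so $G_v$ or $G_w$ occurs. ∎

### A.3 From the Average to the True Parameter

**Lemma 5.** *Assume (1), let $\lambda\ge1$, and put $p_t=\mathbb P_\theta(\Lambda_t\le\lambda)$. There is a constant $K_2$ such that, if $4H^4s\le t\le n$ and $\sqrt t\ge1152H\lambda/\kappa^5$, then*
$$p_t\le\max\Big\{K_2\delta,\ \Big(1-\frac{e^{-8H^2}}{64}\Big)p_s\Big\}.$$

*Proof.* Put $\tau^2=128H/(\kappa^3\sqrt t)$ and $r=\kappa^2\tau/8$. Then $r^2=2\kappa H/\sqrt t$ and $\tau^2\le\kappa^2/(9\lambda)$. By Lemma 4 and (1),
$$\int\mathbb P_{\theta+v}(\Lambda_t\le\lambda)\,Q_r(dv)\le K_0\delta,\qquad K_0=3^{d+1}(8/\kappa^2)^{d-2}.\tag{9}$$
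Let $K_2=8K_0+10$. Since $p_t\le p_s$, we may assume $p_s>K_2\delta$. Define
$$E=\{\Lambda_s\le\lambda\},\qquad D=\{\Lambda_s\le\lambda<\Lambda_t\},\qquad G_v=\{R_t(\theta+v)>H\sqrt t\},$$
$$M_v=L_t(v)/L_s(v),\qquad\varphi_v=\min\{1,L_s(v)\}\,M_v .$$
Note that $\varphi_v\le L_t(v)$, $\varphi_v\le M_v$ and $\mathbb E_\theta[M_v\mid\mathcal F_s]=1$. We bound
$$W=\int\mathbb E_\theta\big[\varphi_v\mathbf 1_{D\setminus G_v}\big]\,Q_r(dv)$$
from both sides.

**Lower bound on $W$.** Suppose $R_s(\theta)\le H\sqrt s$. For $v$ in the support of $Q_r$, (5) gives $\|v\|_{V_s}^2\le2H^2\sqrt{s/t}\le1$. By (8), one of $L_s(v)$ and $L_s(-v)$ is then at least $1/2$. Since $Q_r$ is symmetric and $E\in\mathcal F_s$,
$$\int\mathbb E_\theta[\varphi_v\mathbf 1_E]\,Q_r(dv)=\mathbb E_\theta\Big[\mathbf 1_E\int\min\{1,L_s(v)\}\,Q_r(dv)\Big]\ge\frac{p_s-\delta}4 .$$
Because $\varphi_v\le L_t(v)$, removing $\{\Lambda_t\le\lambda\}$ from $E$ costs at most $K_0\delta$, by (9). Removing $G_v$ costs at most $\delta$, by (1). Therefore
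$$W\ge p_s/4-(K_0+5/4)\delta\ge p_s/8 .$$

**Upper bound on $W$.** Outside $G_v$, the first inequality of (5) and Lemma 1(b) give
$$\|v\|_{V_t}^2\le r^2\big(2H\sqrt t/\kappa+tr^2/\kappa^2\big)=8H^2.$$
There we have $M_v^2=M_{2v}\exp(\|v\|^2_{V_t-V_s})\le e^{8H^2}M_{2v}$. Since $D\subset E\in\mathcal F_s$, the Cauchy–Schwarz inequality yields
$$\mathbb E_\theta\big[\varphi_v\mathbf 1_{D\setminus G_v}\big]^2\le\mathbb P_\theta(D)\,e^{8H^2}\,\mathbb E_\theta[M_{2v}\mathbf 1_E]=\mathbb P_\theta(D)\,e^{8H^2}p_s .$$
The right side does not depend on $v$, so it also bounds $W^2$.

The two bounds give $p_s-p_t=\mathbb P_\theta(D)\ge e^{-8H^2}p_s/64$. ∎

### A.4 Finishing the Proofs

*Proof of Theorem 1.* Let $m=\lceil\varepsilon n\rceil\le\min\{n,2\varepsilon n\}$ and $\lambda=3K_1H\varepsilon\sqrt n\ge1$. By Lemma 2 and (1),
$$\mathbb P_\theta\big(\lambda_{\min}(V_n)\le\varepsilon\sqrt n\big)\le\delta+p_m .$$
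Let $t_0=\lceil(1152H\lambda/\kappa^5)^2\rceil$, so that $t_0\le K_3H^4\varepsilon^2n$ for a constant $K_3\ge1$. Put
$$g=\lceil4H^4\rceil,\qquad c=e^{-8H^2}/64,\qquad J=\lfloor\log(m/t_0)/\log g\rfloor .$$
Applying Lemma 5 along $t_0,gt_0,\dots,g^Jt_0\le m$ gives $p_m\le K_2\delta+e^{-cJ}$. This bound is trivially true if $J\le0$.

Since $m/t_0\ge1/(K_3H^4\varepsilon)$, we have $J\ge\log(1/\varepsilon)/\log g-2-\log K_3$. Hence $e^{-cJ}\le e^2K_3\,\varepsilon^{c/\log g}$. Finally, $64\log g\le64\log(5H^4)\le e^{5H^2}$ for $H\ge1$, so $c/\log g\ge e^{-13H^2}$. ∎

*Proof of Corollary 1.* Let $x=\log(1/\varepsilon)$ and $H^2=(\log x)/26$. If $H<1$, then (2) is trivial for $K\ge\sqrt{26}$. Otherwise Markov's inequality gives (1) with $\delta=C/H$. Also $\varepsilon^{\exp(-13H^2)}=e^{-\sqrt x}\le(\log x)^{-1/2}$. So Theorem 1 gives (2).

Now let $d\le3$. By enlarging $K$, we may assume that $\varepsilon$ is below a small constant. Put
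$$H=\varepsilon^{-1/7},\quad t=\lceil\varepsilon^{8/7}n\rceil,\quad\lambda=9K_1\varepsilon\sqrt n/\kappa^2,\quad\tau=\lambda^{-1/2},\quad r^2=\kappa/(H\sqrt t).$$
Then $t\le\min\{n,2\varepsilon^{8/7}n\}$ and $3\tau\le\kappa$. Up to constant factors, $\tau^2\sqrt t$ equals $\varepsilon^{-3/7}$ and $\tau/r$ equals $\varepsilon^{-2/7}$. In particular, Lemma 4 applies.

Outside an event of probability at most $2C/H$, both $R_n(\theta)\le H\sqrt n$ and $R_t(\theta)\le H\sqrt t$ hold. By the first bound and Lemma 2, $\lambda_{\min}(V_n)\le\varepsilon\sqrt n$ implies $\Lambda_t\le\lambda$. By the second, together with (5) and (8), $\int L_t\,dQ_r\ge1/2$. Lemma 4 and Markov's inequality now give
$$\mathbb P_\theta\big(\lambda_{\min}(V_n)\le\varepsilon\sqrt n\big)\le\frac{2C}H+2\int\mathbb P_{\theta+v}(\Lambda_t\le\lambda)\,Q_r(dv)\le\frac{2C}H+K\,\frac\tau r\,\frac C{\tau^2\sqrt t}\le KC\varepsilon^{1/7}.\qquad∎$$

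## B ALGORITHMS THAT AVOID EXPLORATION (PROOF OF THEOREM 2)

In this appendix, $K$ depends only on $d$. Since $\|\theta'\|\le2$, every gap is at most $4$. Lemma 7 supplies a *fallback* algorithm with expected regret at most $C_0\sqrt n$ over any prescribed number $n$ of rounds. The same lemma gives $\Delta_{\theta'}(e_1)\le2\|\theta'-e_1\|^2$.

**The algorithm.** Epoch $k=1,2,\dots$ has $4^k$ rounds, and consecutive epochs are grouped into stages. Fix $\delta\in(0,1)$ and a nonincreasing sequence $q_j\in(0,1]$. Put $b_j=\sqrt{2\log(8j^2/\delta)}$.

At the start of each stage, draw $Z_1,Z_2$ uniformly from the sphere and $U$ uniformly from $[0,1]$, all independently. Suppose epoch $k$ is the $j$-th of its stage, and put $m=\lceil b_j2^k\rceil$ and $\rho^2=b_j2^{-k}$.

1. If $U>q_j$, or a test has already failed in this stage, run a fresh fallback for the whole epoch.
2. Otherwise, if $2m>4^k$, play $e_1$ for the whole epoch.
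3. Otherwise play $Z_1$ and $Z_2$, $m$ times each. The test passes if, for both $i$, the average reward of $Z_i$ is within $\rho$ of $\langle Z_i,e_1\rangle$. For the rest of the epoch, play $e_1$ if the test passes, and run a fresh fallback if it fails.

**The regret.** Let $v=\theta'-e_1$. The test passes exactly when $|\langle Z_i,v\rangle+\zeta_i|\le\rho$ for both $i$. Here $\zeta_i\sim\mathcal N(0,1/m)$ is the average noise over a fixed set of rounds, so it is defined whether or not the test is run.

A coordinate of a uniform point on the sphere has density bounded by a constant $c_d$. Conditioning on $\zeta_1,\zeta_2$, the passing event therefore has probability at most $(2c_d\rho/\|v\|)^2$ when $v\ne0$. It is also independent of $U$. So playing $e_1$ in step 3 costs, in expectation, at most
$$q_j\cdot4^k\cdot2\|v\|^2\cdot(2c_d\rho/\|v\|)^2=8c_d^2\,q_jb_j2^k .$$
When $v=0$ this cost is zero. Step 2, or the test rounds of step 3, cost at most $8mq_j\le16q_jb_j2^k$. The fallback costs at most $C_02^k$.

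If round $n$ lies in epoch $k$, then $4^{k-1}\le n$, so $\sum_{i\le k}2^i\le4\sqrt n$. With $C_1=16+8c_d^2$, we obtain
$$\mathbb E_{\theta'}R_n(\theta')\le4\sqrt n\,\Big(C_0+C_1\max_{j\le k}q_jb_j\Big).\tag{10}$$

**Failed tests under $\theta=e_1$.** In the $j$-th epoch of a stage,
$$\mathbb P\big(\max_i|\zeta_i|>\rho\big)\le4e^{-m\rho^2/2}\le4e^{-b_j^2/2}=\delta/(2j^2).$$
These probabilities sum to less than $\delta$. Hence, with probability at least $1-\delta$, the noise in a stage is such that no test can fail. This event is independent of $U$ and of all earlier stages.

**Part (b).** Use a single infinite stage and $q_j=1$. With $\mathbb P_\theta$-probability at least $1-\delta$, only $e_1,Z_1,Z_2$ are played. In (10) we have $k\le\log(en)$, so $b_k^2\le6\log(2\log(en)/\delta)$. The regret bound follows.

**Part (a).** Let $C\ge8C_0$. Take $\delta=1/2$ and $q_j=\min\{1,C/(8C_1b_j)\}$, and let the $i$-th stage have $i$ epochs. By (10), the expected regret is at most $C\sqrt n$.

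Fix $\varepsilon$ and put $j=\lceil\log_2(4C/\varepsilon)\rceil$. Consider any of the infinitely many stages with at least $j$ epochs. Suppose it begins after round $s$ and its $j$-th epoch ends at round $n$. Epoch $k$ ends at round $(4^{k+1}-4)/3$, so $s\le4^{-j}n$. By Markov's inequality, with $\mathbb P_\theta$-probability at least $1/2$,
$$\sum_{t\le s}\|A_t-e_1\|^2=2R_s(\theta)\le4C\sqrt s\le\varepsilon\sqrt n .$$
Given the past, with probability at least $q_j/2$, only $e_1,Z_1,Z_2$ are played in rounds $s+1,\dots,n$. As $d\ge4$, some unit vector $u$ is orthogonal to these three arms. When both events occur,
$$\|u\|_{V_n}^2=\sum_{t\le s}\langle u,A_t-e_1\rangle^2\le\varepsilon\sqrt n .$$
Thus $\mathbb P_\theta(\lambda_{\min}(V_n)\le\varepsilon\sqrt n)\ge q_j/4$.

Finally, $j\le KC\log(1/\varepsilon)$ gives $b_j\le K\max\{C,\sqrt{\log\log(1/\varepsilon)}\}$. Therefore $q_j\ge K^{-1}\min\{1,C/\sqrt{\log\log(1/\varepsilon)}\}$. ∎

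## C GENERAL REGRET BOUNDS (PROOF OF THEOREM 3)

We apply Lemma 3 on $S=\mathbb R^d$, with $t=n$, $h=R$ and
$$N(v)^2=2n\langle v,x^*\rangle^2+\frac{2R}\kappa\|v\|^2,\qquad a=\frac{32}{\kappa^2},\qquad\ell=\frac{aR}{\sqrt n},\qquad\lambda=\frac n{a^2R}.$$
Since $R\ge\sqrt n$, we have $\ell\ge1$ and $\lambda\le R$. Every $w\in3\ell\mathbb B$ satisfies
$$\|w\|^2\le\frac{9a^2\kappa R}{2n},\qquad\langle w,x^*\rangle^2\le\frac{9a^2R^2}{2n^2}.\tag{11}$$
Take $K\ge a^2$ so large that $R\le n/K$ implies $180R/(\kappa n)\le\kappa^2$ and $\|w\|\le\kappa$ on $3\ell\mathbb B$. Then $\mathbb P_{\theta+w}(G_w)\le\delta$ for all $w\in3\ell\mathbb B$.

**The translation vector.** Consider a history with $R_n(\theta)\le R$ and a unit vector $u$ with $\|u\|_{V_n}^2\le\lambda$. By (6), $2R/\kappa\le N(u)^2\le10R/\kappa$. So $y=\ell u/N(u)$ satisfies
$$\frac{a^2\kappa R}{10n}\le\|y\|^2\le\frac{a^2\kappa R}{2n},\qquad\|y\|_{V_n}^2\le\lambda\|y\|^2\le1 .$$
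Let $w=v+\sigma y$ with $v\in\mathbb B$ and $1\le|\sigma|\le2$. We have $\|v\|^2\le\kappa/(2R)\le\kappa R/(2n)\le\|y\|^2/4$, so $\|w\|^2\ge a^2\kappa R/(40n)$. By (11),
$$\langle w,x^*\rangle^2/\|w\|^2\le180R/(\kappa n)\le\kappa^2 .$$
Lemma 1(c), applied to the perturbations $0$ and $w$, gives
$$R_n(\theta)+R_n(\theta+w)\ge n\kappa^3\|w\|^2/8\ge a^2\kappa^4R/320>2R .$$
Hence $G_w$ occurs.

**The minimum eigenvalue.** We have checked the hypothesis of Lemma 3 for $E=\{R_n(\theta)\le R,\ \lambda_{\min}(V_n)\le\lambda\}$. On $E$, writing $A_i=x^*+(A_i-x^*)$ and using Lemma 1(a) shows that $\|v\|_{V_n}\le N(v)$ for all $v$. So (8) gives $\int L_n\,dQ\ge1/2$ on $E$. Therefore
$$\mathbb P_\theta\big(\lambda_{\min}(V_n)\le\lambda\big)\le\delta+2\int\mathbb P_{\theta+v}(E)\,Q(dv)\le\delta+2\cdot3^{d+2}\ell^{d-1}\delta ,$$
which proves (3).

**A fixed direction.** If $u$ is deterministic, so is $y$. On $E_u=\{R_n(\theta)\le R,\ \|u\|_{V_n}^2\le\lambda\}$, both $G_y$ and $G_{-y}$ occur, and $L_n(y)+L_n(-y)\ge1$ by (8). Thus
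$$\mathbb P_\theta(E_u)\le\mathbb P_{\theta+y}(G_y)+\mathbb P_{\theta-y}(G_{-y})\le2\delta .$$
Adding $\mathbb P_\theta(R_n(\theta)>R)\le\delta$ completes the proof. ∎

## D TECHNICAL LEMMAS

**Lemma 6.** *The surfaces described after Definition 1 are pinched at $\theta$.*

*Proof.* The gradient $\nabla f(x^*)$ is parallel to $\theta$. By the implicit function theorem, near $x^*$ the surface is a graph
$$\{x^*+y-\psi(y)\nu:\ y\perp\nu,\ \|y\|\le r\},$$
where $\psi$ is $C^2$ with $\psi(0)=0$ and $\nabla\psi(0)=0$. The Hessian of $\psi$ at $0$ is a nonzero multiple of the restriction of $\nabla^2f(x^*)$ to $\nu^\perp$. Since $\psi\ge0$, this Hessian is positive definite. After shrinking $r$, we have $c_1\|y\|^2\le\psi(y)\le c_2\|y\|^2$ with $c_1,c_2>0$.

The lower bound shows that $\|x-x^*\|^2/\langle x^*-x,\nu\rangle$ is bounded on $\mathcal X\setminus\{x^*\}$ near $x^*$. Compactness and uniqueness of $x^*$ bound it elsewhere. This gives the outer ball.

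If $\|y\|\le r$ and $\psi(y)\le z\le c_1r^2$, then any line through $y$ in $\nu^\perp$ meets $\{\psi=z\}$ on both sides of $y$. So $x^*+y-z\nu\in\operatorname{conv}\mathcal X$. These points include the inner ball with $\rho_-=\min\{r,\,1/(2c_2),\,c_1r^2/2\}$. ∎

The regret rate in the next lemma is known. Zhang et al. (2025) obtain it on ellipsoids with the optimal dependence on $d$. We include a short variant of their explore-then-commit strategy that uses only unit vectors.

**Lemma 7.** *Let $\mathcal X=\mathcal S^{d-1}$. For $\phi\ne0$, we have $\Delta_{\theta'}(\phi/\|\phi\|)\le2\|\theta'-\phi\|^2/\|\phi\|$. Moreover, there is $C_0=C_0(d)\ge1$ such that, for each $n$, some algorithm has $\mathbb E_{\theta'}R_n(\theta')\le C_0\sqrt n$ for all $\|\theta'\|\le2$.*

*Proof.* The case $\theta'=0$ is trivial. Otherwise put $w=\theta'/\|\theta'\|-\phi/\|\phi\|$. Then $\langle\phi,w\rangle\le0$ and $\|w\|\le2\|\theta'-\phi\|/\|\phi\|$. The gap equals $\langle\theta',w\rangle\le\langle\theta'-\phi,w\rangle$, which proves the first claim.

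Let $m=\lceil\sqrt n\rceil$. In phase $i=0,1,\dots$, play each coordinate vector $2^im$ times. This gives an estimate $\phi_i=\theta'+\xi_i$ with $\xi_i\sim\mathcal N(0,I/(2^im))$. If $\|\phi_i\|\ge2^{-i}$, commit to $\phi_i/\|\phi_i\|$ for all remaining rounds.

Put $b=\|\theta'\|$ and $x_i=2^ib$. If $bm\le1$, the regret is at most $2bn\le2\sqrt n$. So assume $bm>1$.

**Exploration.** When $x_i\ge2$, failing to commit requires $\|\xi_i\|\ge b/2$. By the fourth moment bound, this has probability at most $K(b^22^im)^{-2}\le Kx_i^{-2}$. As $x_0\le2$, phase $i$ is entered with probability at most $K\min\{1,x_i^{-2}\}$. Each round costs at most $2b$. So exploration costs at most $Km\sum_i\min\{x_i,1/x_i\}\le Km$.

**Commitment.** Let $\pi_i$ be the probability of committing in phase $i$. It vanishes unless $2^i\le m$. By the first claim and Cauchy–Schwarz, the cost of committing in phase $i$ is at most
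$$n\,2^{i+1}\big(\mathbb E\|\xi_i\|^4\big)^{1/2}\sqrt{\pi_i}\le Km\sqrt{\pi_i}.$$
If $x_i\le1/2$, committing requires $\|\xi_i\|\ge2^{-i-1}$, so $\pi_i\le4d\,2^i/m$. If $x_i>1/2$, then $\pi_i\le Kx_i^{-2}$. Summing the two geometric series gives $\sum_i\sqrt{\pi_i}\le K$. The total expected regret is therefore at most $Km\le2K\sqrt n$. ∎
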